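# A characterization of the convex sets whose projection preserves weak semismoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines when the composition $f\circ P_C$ of a weakly semismooth function with the projection onto a closed convex set $C\subseteq\mathbb R^n$ is weakly semismooth. We first show that this holds for every $f$ if and only if $C$ is locally polyhedral. We then find, for every $C$, the largest possible set of failure up to Lebesgue measure zero. Call a point flat if $P_C$ is strictly differentiable there and its Jacobian is the orthogonal projector onto the directions of the active face. Every composition is semismooth at almost every flat point, while for a generic $f$ it is weakly semismooth at almost no other point. For a ball, failure therefore occurs at almost every exterior point. Weak semismoothness is preserved almost everywhere exactly when $P_C$ is locally affine almost everywhere. As an application, Mifflin's line search along the projection arc is guaranteed to terminate exactly on locally polyhedral sets.

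## 1 Introduction

Weak semismoothness is a standard hypothesis in bundle and descent methods for locally Lipschitz functions. It requires subgradients to give consistent slopes along each ray, which makes line searches of Mifflin's type terminate [1, 2]. Let us consider the problem
$$\min\ f(x)\quad\text{s.t.}\quad x\in C,\tag{1}$$
with $f$ weakly semismooth and $C\subseteq\mathbb R^n$ nonempty, closed, and convex. A projected line search examines $f\circ P_C$ along a ray, so one needs to know whether this composition inherits the hypothesis.

For the stronger notion of semismoothness, the calculus is well developed. Mifflin [3] proved stability under composition. Borwein and Moors [4] showed that a semismooth outer function preserves almost everywhere strict differentiability of a locally Lipschitz inner map; see also Gfrerer and Outrata [5]. For the weak notion, a continuously differentiable outer function is admissible [2]. Recently, Maleknia and Soleimani-damaneh [6, Theorem 3.3] proved that $f\circ P_C$ is weakly semismooth whenever $C$ is polyhedral. As the obstacle to general convex sets, they point to Kruskal's example [7] of a projection without directional derivatives. That example does not settle the case of balls or of the semidefinite cone, whose projections are semismooth. Nor does it say how often failure can occur.

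This study answers two questions: which sets $C$ preserve weak semismoothness, and how large can the set of failure be for the others? The first answer is that $C$ must be locally polyhedral, even if $P_C$ is replaced by another locally Lipschitz retraction (Theorem 3.4). The second is our main result (Theorem 4.5). With no regularity assumption on $C$, we identify a set $\mathcal F_C$ of flat points whose complement is, up to a null set, the largest possible set of failure. A generic objective attains it. We also derive consequences for projected line searches and for Clarke stationarity in problem (1).

The closest constructions come from the theory of functions that are continuous on every line. Ciesielski and Glatzer [8] and Banakh and Maslyuchenko [9] showed that such a function can be discontinuous on any nowhere dense subset of a convex surface. Zajíček [10] showed that this fails for some $C^1$ curves. We borrow from [8, 9] the idea of hiding oscillations in a region that each ray initially avoids. Here the oscillations must also be visible through $P_C$, and they must be controlled along all segments in the boundary of $C$. Lemmas 4.3 and 4.4 meet these requirements for an arbitrary facial structure.

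Section 2 fixes the notation. Section 3 treats preservation at every point, and Section 4 treats preservation almost everywhere. Section 5 concerns line searches and stationary points. Section 6 gives examples, and Section 7 contains final comments.

## 2 Basic Concepts

We write $\pi_L$ for the orthogonal projector onto a subspace $L$, $\mathcal JF$ for the Jacobian of a map $F$, and $\mathcal H^\ell$ for $\ell$-dimensional Hausdorff measure. Unless stated otherwise, "null" and "almost every" refer to Lebesgue measure.

For a locally Lipschitz map $F:\mathbb R^n\to\mathbb R^m$, the Clarke Jacobian $\partial F(x)$ is the convex hull of all limits of $\mathcal JF(x_j)$ along points of differentiability $x_j\to x$. For scalar functions, its elements are written as column vectors. We use the following facts from [11, Chapter 2].

- The map $\partial F$ is locally bounded and upper semicontinuous. The set $\partial F(x)$ is a singleton exactly when $F$ is strictly differentiable at $x$.
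- Each row of a matrix in $\partial F(x)$ is a subgradient of the corresponding component of $F$.
- If $g$ is scalar and $t\mapsto g(z+td)$ is differentiable at $t$, the derivative equals $\xi^Td$ for some $\xi\in\partial g(z+td)$.
- One has $\partial(\lambda g)=\lambda\partial g$, $\partial(g+h)\subseteq\partial g+\partial h$, and
$$\partial(f\circ F)(x)\subseteq\operatorname{conv}\{V^Tw: V\in\partial F(x),\ w\in\partial f(F(x))\}.\tag{2}$$

**Definition 2.1.** A locally Lipschitz map $F$ is *weakly semismooth at $z$* if, for each $d$, the vectors $Vd$ with $V\in\partial F(z+td)$ converge to a single limit as $t\downarrow0$. It is *semismooth at $z$* if the same holds for $V\in\partial F(z+td')$ as $t\downarrow0$ and $d'\to d$. When no point is named, the property is required everywhere.

The limit is the directional derivative $F'(z;d)$. Strict differentiability at $z$ implies semismoothness at $z$.

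Let $\mathcal W$ be the vector space of globally Lipschitz, weakly semismooth functions on $\mathbb R^n$, with norm $|f(0)|+\operatorname{Lip}f$. Every subgradient of $f$ lies within $\operatorname{Lip}(f-h)$ of a subgradient of $h$ at the same point. Hence weak semismoothness passes to norm limits, and $\mathcal W$ is a Banach space. Its everywhere differentiable members form a closed subspace.

Besides the theorems of Rademacher and Lusin, we need two facts from [12]. First, the Jacobian of a Lipschitz map vanishes almost everywhere on the zero set of the map. Second, the coarea formula gives the following statement.

**(Co)** Let $\Phi:\mathbb R^n\to\mathbb R^m$ be Lipschitz, with $1\le m\le n$. Let $R$ be a measurable set on which $\mathcal J\Phi$ exists and is surjective. If $\mathcal H^{n-m}(R\cap\Phi^{-1}(w))=0$ for almost every $w\in\mathbb R^m$, then $R$ is null.

The next lemma is a pointwise form of a standard argument; compare [4].

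**Lemma 2.1.** *Let $g:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and let $p+L$ be an affine subspace of dimension $\ell\ge1$. At $\mathcal H^\ell$-almost every $q\in p+L$ where $g$ is weakly semismooth, $\pi_L\partial g(q)$ is a singleton.*

*Proof.* Fix a vector $e$ from a basis of $L$. The function $\omega(q):=\operatorname{diam}\{\xi^Te:\xi\in\partial g(q)\}$ is upper semicontinuous, and so is $q\mapsto\max_{a\le t\le b}\omega(q+te)$. Therefore
$$T_i:=\Big\{q\in p+L:\ \omega(q)\ge 1/i,\ \lim_{t\downarrow0}\omega(q+te)=0\Big\}$$
is a Borel set. On a line parallel to $e$, each point of $T_i$ is isolated from one side, so the line meets $T_i$ in a countable set. By Fubini's theorem, $\mathcal H^\ell(T_i)=0$. As $i$ and $e$ vary, these sets cover all exceptional points. ∎

Throughout, $C\subseteq\mathbb R^n$ is nonempty, closed, and convex. We set $P:=P_C$ and $Q(x):=x-P(x)$, and denote the normal cone by $\mathcal N_C$. For $p\in C$,
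$$P(x)=p\iff (x-p)^T(q-p)\le0\quad\forall q\in C.\tag{3}$$
The map $P$ is monotone and nonexpansive. It is the gradient of $\varphi(x):=\frac12\big(\|x\|^2-\operatorname{dist}(x,C)^2\big)$. For $p\in C$, put
$$D_C(p):=\{t(q-p):t\ge0,\ q\in C\},\qquad L_C(p):=D_C(p)\cap(-D_C(p)).$$
The first set is the cone of feasible directions. The second is the direction space of the smallest face containing $p$, and $p+v\in C$ for all small $v\in L_C(p)$. We call $C$ *locally polyhedral* if it agrees with some polyhedral set near each of its points.

## 3 Preservation at Every Point

All counterexamples involving curved sets will come from one interpolation lemma.

**Lemma 3.1.** *Let $E\subset\mathbb R^n$ be nonempty and compact. Let $p_j\notin E$ be distinct points with $\operatorname{dist}(p_j,E)\to0$, and let $\{w_j\}\subset\mathbb R^n$ be bounded. Assume the following.*

*(a) There is a closed set $H$, containing no $p_j$, with this property: if $p_j\to z$ and $(p_j-z)/\|p_j-z\|\to d$ along a subsequence, then $z+td\in H$ for all $t\ge0$.*

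*(b) If $(z,w)$ is a cluster point of $\{(p_j,w_j)\}$ and $z$ lies in an open segment with endpoints $z',z''\in E$, then $w^T(z''-z')=0$.*

*Then there is an everywhere differentiable $f\in\mathcal W$, of class $C^\infty$ outside $E$, such that*
$$f=0\ \text{ and }\ \nabla f=0\ \text{ on }E,\qquad f(p_j)=0\ \text{ and }\ \nabla f(p_j)=w_j\ \text{ for all }j.$$

*Proof.* The points $p_j$ accumulate only in $E$. Hence there are pairwise disjoint closed balls $B_j$, centered at $p_j$ and disjoint from $H$, with radii $0<r_j\le\operatorname{dist}(p_j,E)/(2j)$. They form a locally finite family outside $E$, and
$$r_j\le\operatorname{dist}(q,E)/j\quad\forall q\in B_j.\tag{4}$$
Choose smooth functions $\chi_j:\mathbb R^n\to[0,1]$ supported in $B_j$ with $\chi_j(p_j)=1$. Define
$$f(q):=\sum_j\lambda_j^{-1}\chi_j(q)\sin\big(\lambda_jw_j^T(q-p_j)\big),$$
where $\lambda_j$ is so large that $\lambda_j^{-1}\le r_j$ and $\lambda_j^{-1}\|\nabla\chi_j\|\le1/j$ everywhere.

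The function $f$ is smooth outside $E$ and has the required values and gradients at the $p_j$. By (4), $|f|\le\operatorname{dist}(\cdot,E)/j$ on $B_j$. Each ball has positive distance from $E$, so $f$ is differentiable with zero gradient on $E$. On $B_j$, the gradient lies within $1/j$ of the segment $[-w_j,w_j]$. Consequently $f$ is Lipschitz, and for $z\in E$,
$$\partial f(z)\subseteq\operatorname{span}\{w:(z,w)\text{ is a cluster point of }\{(p_j,w_j)\}\}.\tag{5}$$

It remains to check weak semismoothness at $z\in E$ in a unit direction $d$. We claim that $z+td$ lies in no ball when $t>0$ is small. Otherwise, $z+t_id\in B_{j_i}$ with $t_i\downarrow0$, and necessarily $j_i\to\infty$. By (4),
$$\|p_{j_i}-z-t_id\|\le t_i/j_i.$$
Condition (a) then places the whole ray in $H$. This is impossible, since the ray meets $B_{j_1}$.

Thus, for small $t>0$, either $f$ vanishes near $z+td$ or $z+td\in E$. If the second case occurs, fix $t_0>0$ with $z+t_0d\in E$. For $0<t<t_0$ with $z+td\in E$, condition (b) and (5) give $\xi^Td=0$ for all $\xi\in\partial f(z+td)$. In both cases the slopes vanish for small $t$. ∎

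We can now describe all admissible inner maps.

**Theorem 3.2.** *Let $F:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz and let $z\in\mathbb R^n$. The following are equivalent.*

*(i) The function $f\circ F$ is weakly semismooth at $z$ for every weakly semismooth $f:\mathbb R^m\to\mathbb R$.*

*(ii) The map $F$ is weakly semismooth at $z$ and, whenever $v:=F'(z;d)\ne0$, one has $F(z+td)\in F(z)+\mathbb Rv$ for all small $t>0$.*

*Proof.* Assume (ii). Fix $d$ and let $v:=F'(z;d)$. Uniformly over $V\in\partial F(z+td)$ and $w\in\partial f(F(z+td))$, we have $w^TVd=w^Tv+o(1)$ as $t\downarrow0$. If $v=0$, this tends to zero. Otherwise $F(z+td)=F(z)+s(t)v$ with $s(t)/t\to1$, and so $w^Tv\to f'(F(z);v)$. Now (2) gives (i).

Assume (i). Taking coordinate functions for $f$ shows that $F$ is weakly semismooth at $z$. Suppose that $v=F'(z;d)\neq0$ and that $\gamma(t):=F(z+td)$ lies outside $H:=F(z)+\mathbb Rv$ for arbitrarily small $t>0$. The set of such $t$ is open. It therefore contains points $t_j\downarrow0$ at which $\gamma$ is differentiable and the $p_j:=\gamma(t_j)$ are distinct. Weak semismoothness of the components of $F$ gives $\gamma'(t_j)\to v$.

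Apply Lemma 3.1 in $\mathbb R^m$ with $E=\{F(z)\}$ and $w_j=v$. Condition (a) holds with this $H$, and (b) is vacuous. The resulting $f$ satisfies $(f\circ F)'(z;d)=0$, whereas $(f\circ\gamma)'(t_j)\to\|v\|^2$. This contradicts (i). ∎

The next lemma is a classical criterion of Klee [13]. We include a proof for completeness.

**Lemma 3.3.** *If $D_C(p)$ is closed for every $p\in C$, then $C$ is locally polyhedral.*

*Proof.* We use induction on $\dim C$, the case of dimension zero being trivial. The hypothesis passes to intersections with affine subspaces. Translate a given point of $C$ to the origin, and write $D:=D_C(0)$ and $L:=L_C(0)$.

Suppose that $L\ne\{0\}$. By induction, $C\cap L^\perp$ agrees near $0$ with the cone $D':=D\cap L^\perp$, and $D'$ is polyhedral. We have $C\subseteq D=D'+L$. For small $u\in D'$ and $v\in L$, the point $u+v$ is the midpoint of $2u,2v\in C$. Hence $C$ agrees with the polyhedral cone $D$ near $0$.

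Suppose that $L=\{0\}$. Then $D$ has a compact base $B$, cut out by a hyperplane. For $b\in B$, choose $t>0$ with $2tb\in C$. The cone $D_D(b)=D+\mathbb Rb=D_C(tb)$ is closed, and hence so is $D_B(b)$. By induction and compactness, $B$ has finitely many extreme points. A sufficiently small positive multiple of each lies in $C$. Again $D$ is polyhedral and agrees with $C$ near $0$. ∎

**Theorem 3.4.** *The following are equivalent.*

*(i) The set $C$ is locally polyhedral.*

*(ii) The function $f\circ P_C$ is weakly semismooth for every weakly semismooth $f$.*

*(iii) There is a locally Lipschitz map $R:\mathbb R^n\to C$, equal to the identity on $C$, such that $f\circ R$ is weakly semismooth for every weakly semismooth $f$.*

*Proof.* Assume (i), fix $z$, and let $C$ agree with a polyhedral set $C'$ near $P(z)$. For $x$ near $z$, the point $P(x)$ is a local, hence global, minimizer of the distance to $x$ over $C'$. Thus $P=P_{C'}$ near $z$, and (ii) follows from the polyhedral case [6, Theorem 3.3]. Alternatively, $P_{C'}$ is piecewise affine and so satisfies Theorem 3.2(ii).

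Clearly (ii) implies (iii). Assume (iii), and take $p\in C$ and $0\ne d\in\operatorname{cl}D_C(p)$. Then $\operatorname{dist}(p+td,C)=o(t)$. Since $R$ is locally Lipschitz and fixes $C$,
$$R(p+td)=p+td+o(t).\tag{6}$$
By Theorem 3.2, for small $t>0$ the point $R(p+td)\in C$ equals $p+sd$ for some $s>0$. Hence $d\in D_C(p)$, and Lemma 3.3 gives (i). ∎

## 4 Preservation Almost Everywhere

Theorem 3.4 produces one point of failure. We now determine how large the set of such points can be.

### 4.1 Flat Points

Let $\Pi(x)$ be the orthogonal projector onto $L_C(P(x))$.

**Definition 4.1.** A point $x\in\mathbb R^n$ is *flat* if $\partial P(x)=\{\Pi(x)\}$. We denote the set of flat points by $\mathcal F_C$, and the open set of points near which $P$ is affine by $\mathcal A_C$.

**Lemma 4.1.**

*(i) For every $x$ and all small $v\in L_C(P(x))$, one has $P(x+v)=P(x)+v$.*

*(ii) Wherever it exists, $\mathcal JP(x)$ is symmetric, vanishes on $\mathcal N_C(P(x))$, and satisfies $\mathcal JP(x)\Pi(x)=\Pi(x)$.*

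*(iii) The map $\Pi$ and the set $\mathcal F_C$ are Borel, and $\mathcal A_C\subseteq\mathcal F_C$.*

*Proof.* By (3), $Q(x)$ is orthogonal to $L_C(P(x))$. It is therefore also normal to $C$ at $P(x)+v$, which proves (i).

Symmetry in (ii) follows from $P=\nabla\varphi$. The other two claims follow by differentiating (i) and the identity $P(x+tu)=P(x)$, valid for $u\in\mathcal N_C(P(x))$ and $t\ge0$.

For (iii), the map $p\mapsto K_i(p):=\{v:p\pm v/i\in C\}$ has closed graph on $C$. So $\operatorname{dist}(v,K_i(p))$ is lower semicontinuous in $p$. It follows that
$$v^T\Pi(x)v=\|v\|^2-\inf_i\operatorname{dist}\big(v,K_i(P(x))\big)^2$$
is Borel in $x$, and polarization shows that $\Pi$ is Borel. The set where $\partial P$ is a singleton is a $G_\delta$ on which $\mathcal JP$ is continuous. Hence $\mathcal F_C$ is Borel.

Finally, if $P$ is affine near $x$ with Jacobian $M$, the range of $M$ lies in $L_C(P(x))$. By (ii), $M=\Pi(x)M=(M\Pi(x))^T=\Pi(x)$. ∎

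**Lemma 4.2.** *If $f$ is weakly semismooth, then $f\circ P$ is strictly differentiable at almost every point of $\mathcal F_C$.*

*Proof.* Let $R_\ell$ be the Borel set of points $x\in\mathcal F_C$ at which $\Pi(x)$ has rank $\ell$ and $\partial(f\circ P)(x)$ is not a singleton. By (2),
$$\Pi(x)\,\partial f(P(x))\ \text{ is not a singleton for }x\in R_\ell.\tag{7}$$
Thus $R_0$ is empty. On $R_n$ we have $x=P(x)\in\operatorname{int}C$, so $R_n$ is null by Lemma 2.1.

Let $0<\ell<n$. For a coordinate projection $S:\mathbb R^n\to\mathbb R^{n-\ell}$, let $R$ be the part of $R_\ell$ where $S(I-\Pi(x))$ is surjective. Finitely many such sets cover $R_\ell$, so it suffices to show that $R$ is null. Put $\Phi:=S\circ Q$.

Fix $x\in R$ and let $L:=L_C(P(x))$. The map $\Phi$ is strictly differentiable at $x$, and its Jacobian is injective on $L^\perp$. Lemma 4.1(i) gives $\Phi(x+a)=\Phi(x)$ for small $a\in L$. Hence there is $\kappa>0$ such that, for all small $a\in L$ and $b\in L^\perp$,
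$$\|\Phi(x+a+b)-\Phi(x)\|=\|\Phi(x+a+b)-\Phi(x+a)\|\ge\kappa\|b\|.$$
Near $x$, the fiber of $\Phi$ through $x$ therefore lies in $x+L$.

If $a\in L$ is small and $x+a\in R$, then $P(x+a)=P(x)+a$. The space $L_C(P(x)+a)$ contains $L$ and has dimension $\ell$, so it equals $L$. By (7) and Lemma 2.1, such vectors $a$ form an $\mathcal H^\ell$-null set. A countable cover now shows that every fiber of $\Phi$ meets $R$ in an $\mathcal H^\ell$-null set. By (Co), $R$ is null. ∎

### 4.2 Constructing Objectives That Fail

Let $\mathcal D_k$ be the Borel set on which $\mathcal JP$ exists and has rank $k$. We will place oscillations at points $P(y)$ and discard those $x$ whose supporting hyperplane passes through one of them. The next lemma shows that almost nothing is lost.

**Lemma 4.3.** *For $y\in\mathcal D_k$, define the closed set*
$$Z(y):=\{x\in\mathbb R^n:\ Q(x)^T(P(y)-P(x))=0\}.$$
*Then $(Z(y)\cap\mathcal D_k)\setminus\mathcal A_C$ is null.*

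*Proof.* Put $p:=P(y)$, $N:=\mathcal N_C(p)$, and $W:=\operatorname{span}N$. Lemma 4.1(ii) gives $\dim W\le n-k$. For $x\in Z(y)$ and $q\in C$,
$$Q(x)^T(q-p)=Q(x)^T(q-P(x))\le0,$$
so $Q(x)\in N$.

We claim that $Q(x)$ lies in the relative interior of $N$ for almost every $x\in Z(y)\cap\mathcal D_k$. This is trivial if $W=\{0\}$, so suppose otherwise. The map $\pi_{W^\perp}Q$ vanishes on $Z(y)$. Hence the range of $\mathcal JQ(x)$ is contained in $W$ for almost every $x\in Z(y)$. On $\mathcal D_k$, the matrix $\mathcal JQ=I-\mathcal JP$ has rank at least $n-k$. Therefore $\pi_WQ:\mathbb R^n\to W$ has surjective Jacobian almost everywhere on $Z(y)\cap\mathcal D_k$. The relative boundary of $N$ is null in $W$, and (Co) proves the claim.

For such an $x$, the linear function $u\mapsto u^T(P(x)-p)$ is nonpositive on $N$ and vanishes at the relative interior point $Q(x)$. It therefore vanishes on $W$. This means that
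$$P(x)\in G:=C\cap(p+W^\perp),\qquad\text{and so}\qquad x\in G+N.$$
By (3), $P(g+u)=g$ for all $g\in G$ and $u\in N$. On the convex set $G+N$, the map $P$ thus equals the affine map $x\mapsto p+\pi_{W^\perp}(x-p)$. The interior of $G+N$ is contained in $\mathcal A_C$, and the boundary of a convex set is null. ∎

**Lemma 4.4.** *Let $X\subseteq\mathcal D_k\setminus\mathcal A_C$ be compact, and suppose that the restrictions of $\mathcal JP$ and $\Pi$ to $X$ are continuous. Let $b\in\mathbb R^n$ and $\eta>0$. Then there are a compact set $A\subseteq X$, with $X\setminus A$ of measure less than $\eta$, and an everywhere differentiable $f\in\mathcal W$ such that, for every $x\in A$,*
$$\nabla f(P(x))=0,\qquad (I-\Pi(x))b\in\partial f(P(x)),\tag{8}$$
$$\big\{0,\ (\mathcal JP(x)-\Pi(x))b\big\}\subseteq\partial(f\circ P)(x).\tag{9}$$

*Proof.* Let $Y$ be a countable dense subset of $X$. By Lemma 4.3, the set $X\cap\bigcup_{y\in Y}Z(y)$ is null. Cover it by an open set of measure less than $\eta$, and let $A$ be the rest of $X$. If $A$ is empty, take $f=0$. Otherwise define
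$$E:=P(A),\qquad H:=\{q:\ Q(x)^T(q-P(x))=0\text{ for some }x\in A\}.$$
Since $A$ is compact, $E$ is compact and $H$ is closed. Moreover, $E\subseteq H$, and $P(y)\notin H$ for all $y\in Y$.

Take a sequence $a_j\in A$ that has every point of $A$ as a cluster point. Successively choose $y_j\in Y$ with $\|y_j-a_j\|<1/j$, so close to $a_j$ that the positive numbers $\operatorname{dist}(P(y_j),E)$ strictly decrease. The cluster points of $\{y_j\}$ are exactly the points of $A$. Set
$$p_j:=P(y_j),\qquad w_j:=(I-\Pi(y_j))b.$$
The $p_j$ are distinct, lie outside $H$, and satisfy $\operatorname{dist}(p_j,E)\to0$. We verify the two conditions of Lemma 3.1.

For (a), suppose that $p_j\to z$ and $(p_j-z)/\|p_j-z\|\to d$ along a subsequence. Along a further subsequence, $y_j\to x\in A$, and $P(x)=z$. By (3),
$$Q(x)^T(p_j-z)\le0\le Q(y_j)^T(p_j-z).$$
Dividing by $\|p_j-z\|$ and passing to the limit gives $Q(x)^Td=0$. Hence $z+td\in H$ for all $t\ge0$.

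For (b), continuity of $\Pi$ on $X$ shows that each cluster point has the form $(z,w)=(P(x),(I-\Pi(x))b)$ with $x\in A$. Thus $w\perp L_C(z)$. If $z$ lies in an open segment with endpoints $z',z''\in E\subseteq C$, then $z''-z'\in L_C(z)$, as required.

Let $f$ be given by Lemma 3.1. For $x\in A$, both $\nabla f(P(x))$ and $\nabla(f\circ P)(x)$ vanish. Also $\nabla f(p_j)=w_j$, and Lemma 4.1(ii) gives
$$\nabla(f\circ P)(y_j)=\mathcal JP(y_j)w_j=(\mathcal JP(y_j)-\Pi(y_j))b.$$
Letting $y_j\to x$ along a subsequence proves (8) and (9). ∎

### 4.3 Main Theorem

**Theorem 4.5.** *Let $C\subseteq\mathbb R^n$ be any nonempty closed convex set.*

*(i) For every weakly semismooth $f$, the function $f\circ P_C$ is strictly differentiable, and hence semismooth, at almost every point of $\mathcal F_C$.*

*(ii) Let $\mathcal G$ be the set of $f\in\mathcal W$ such that $f\circ P_C$ fails to be weakly semismooth at almost every point of $\mathbb R^n\setminus\mathcal F_C$. Then $\mathcal G$ is a dense $G_\delta$ subset of $\mathcal W$, and it contains everywhere differentiable functions.*

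*Proof.* Part (i) is Lemma 4.2. For (ii), set
$$\omega(f,x):=\operatorname{diam}\partial(f\circ P)(x).$$
This is a seminorm in $f$, bounded by $2\operatorname{Lip}f$, and it is upper semicontinuous in $x$. It is therefore jointly upper semicontinuous. By Lemma 2.1 with $L=\mathbb R^n$, a function $f\in\mathcal W$ belongs to $\mathcal G$ exactly when $\omega(f,x)>0$ for almost every $x\notin\mathcal F_C$.

We first find everywhere differentiable $f_1,f_2,\ldots\in\mathcal W$ such that
$$\text{for almost every }x\notin\mathcal F_C,\ \text{ there is an }m\text{ with }\omega(f_m,x)>0.\tag{10}$$
By the theorems of Rademacher and Lusin, countably many compact sets $X$ as in Lemma 4.4, with $0\le k\le n$, cover almost all of $\mathbb R^n\setminus\mathcal A_C$. Apply that lemma to each $X$, each coordinate vector $b$, and each $\eta=1/i$. Enumerate the resulting functions together with the $n$ coordinate functions.

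Let $x\notin\mathcal F_C$; in particular, $x\notin\mathcal A_C$. If $\partial P(x)$ is not a singleton, a coordinate function works in (10). If it is a singleton, then $(\mathcal JP(x)-\Pi(x))b\neq0$ for some coordinate vector $b$. Outside a null set, $x$ lies in one of the sets $A$ constructed for this $b$, and (9) applies. This proves (10).

Next we combine these functions without cancellation. Rescale them so that $f_m$ has norm at most $2^{-m}$. Given $h\in\mathcal W$ and $\varepsilon>0$, let $\theta_1,\theta_2,\ldots$ be independent and uniform on $[0,\varepsilon]$, and put
$$f_\theta:=h+\sum_m\theta_mf_m\in\mathcal W.$$
Suppose that $\omega(f_m,x)>0$, and fix all coefficients except $\theta_m$. Since $\omega(\cdot,x)$ is a seminorm, at most one value of $\theta_m$ gives $\omega(f_\theta,x)=0$. By (10) and Fubini's theorem, $f_\theta\in\mathcal G$ with probability one. As $f_\theta$ lies within $\varepsilon$ of $h$, the set $\mathcal G$ is dense. Taking $h=0$ gives everywhere differentiable members.

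Finally, let $\nu$ be the standard Gaussian measure and define
$$\mu(f):=\nu\{x\notin\mathcal F_C:\omega(f,x)=0\}.$$
If $h_i\to f$ in $\mathcal W$ and $\omega(f,x)>0$, then $\omega(h_i,x)>0$ for large $i$. Fatou's lemma gives $\limsup_i\mu(h_i)\le\mu(f)$. Hence $\mathcal G=\bigcap_i\{\mu<1/i\}$ is a $G_\delta$ set. ∎

The set $\mathcal F_C\setminus\mathcal A_C$ can have positive measure (Example 6.3). However, it is empty when almost every point is flat.

**Corollary 4.5.1.** *The following are equivalent.*

*(i) For every weakly semismooth $f$, the function $f\circ P_C$ is weakly semismooth almost everywhere.*

*(ii) The projection $P_C$ is affine near almost every point.*

*Proof.* By Theorem 4.5, (i) holds exactly when $\mathcal F_C$ has full measure. Thus (ii) implies (i).

Conversely, suppose that $\mathcal F_C$ has full measure, and fix $x\in\mathcal F_C$ with $\operatorname{rank}\Pi(x)=k$. Almost everywhere, $\mathcal JP$ is an orthogonal projector, so its trace is an integer. By upper semicontinuity of $\partial P$ at $x$, this trace equals $k$ almost everywhere in some open ball $U$ around $x$. Since $P=\nabla\varphi$ is Lipschitz,
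$$\Delta\varphi=k\qquad\text{and}\qquad\sum_{i,j}(\partial_{ij}\varphi)^2=k$$
almost everywhere in $U$, and the first identity also holds in the sense of distributions. By Weyl's lemma, $\varphi$ is smooth in $U$, and each $\partial_{ij}\varphi$ is harmonic. Applying the Laplacian to the second identity, as in Bochner's argument, gives $\sum_{i,j}\|\nabla\partial_{ij}\varphi\|^2=0$. Hence $P$ is affine in $U$. So $\mathcal F_C=\mathcal A_C$, which proves (ii). ∎

**Remark 4.1.** In Theorem 4.5(ii), "almost every" cannot in general be replaced by "every". Suppose that $P$ is directionally differentiable. Then so is $g:=f\circ P$. For each coordinate vector $e_i$, the function $g'(\cdot;e_i)$ is a pointwise limit of continuous functions. By Baire's theorem, these $n$ functions are simultaneously continuous at a residual set of points, and at those points $\partial g$ is a singleton. The set of failure is then meager, whatever its measure.

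## 5 Line Searches and Stationary Points

### 5.1 Termination Along the Projection Arc

The following procedure is Mifflin's safeguarded search [1], applied to $g:=f\circ P_C$.

> **Algorithm 1: A Search Along the Projection Arc**
>
> **Parameters:** $0<\beta<c$ and $r\in(0,\frac12)$.
>
> **Inputs:** $x\in C$ and $d\in\mathbb R^n$ with $g(x+d)-g(x)>-\beta$.
>
> 1. Set $t^l:=0$, $t^u:=1$, $t_0:=1$, and $i:=0$.
> 2. Choose $\xi_i\in\partial g(x+t_id)$. If $\xi_i^Td\ge-c$, stop.
> 3. If $g(x+t_id)-g(x)\le-\beta t_i$, set $t^l:=t_i$. Otherwise set $t^u:=t_i$.
> 4. Choose $t_{i+1}\in[t^l+r(t^u-t^l),\ t^u-r(t^u-t^l)]$, increase $i$ by one, and go to Step 2.

**Theorem 5.1.** *Fix the parameters. Every run of Algorithm 1 is finite, for all weakly semismooth $f$ and all admissible inputs, if and only if $C$ is locally polyhedral.*

*Proof.* If $C$ is locally polyhedral, then $g$ is weakly semismooth and the classical argument applies. In an infinite run, the intervals shrink to a point $\bar t$. By continuity, $\bar t$ satisfies the inequality in Step 3, which every upper endpoint violates. The upper endpoints are thus trial points that tend to $\bar t$ strictly from above, and
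$$g(x+t^ud)-g(x+\bar td)>-\beta(t^u-\bar t).$$
This gives $g'(x+\bar td;d)\ge-\beta$. On the other hand, weak semismoothness and the failed tests in Step 2 give $g'(x+\bar td;d)\le-c$, a contradiction.

Now suppose that $C$ is not locally polyhedral. By Lemma 3.3, there are $x\in C$ and a unit vector $v\in\operatorname{cl}D_C(x)\setminus D_C(x)$. The function
$$s(t):=v^T(P(x+tv)-x)$$
is Lipschitz and nondecreasing, and $s(t)=t+o(t)$ by (6) applied to $P$. For all small $t>0$, the mean of $s'$ over $[rt,(1-r)t]$ therefore exceeds $\frac12$. We can thus choose $\tau_i>0$, for $i\ge0$, with
$$s'(\tau_i)\ge\tfrac12,\qquad\tau_{i+1}\in[r\tau_i,(1-r)\tau_i].$$
The values $s(\tau_i)$ are positive and strictly decreasing. So the points $p_i:=P(x+\tau_iv)$ are distinct and different from $x$. They avoid the ray $H:=\{x+tv:t\ge0\}$, which meets $C$ only at $x$. Their directions from $x$ converge to $v$.

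Apply Lemma 3.1 with $E=\{x\}$ and $w_i:=-4cv/\tau_0$. Run Algorithm 1 with $d:=\tau_0v$ and $t_i:=\tau_i/\tau_0$. Since $g(x+t_id)=g(x)=0$, the inputs are admissible, Step 3 always updates $t^u$, and the trial points obey Step 4. The derivative of $t\mapsto g(x+td)$ at $t_i$ is $-4c\,s'(\tau_i)\le-2c$. Choosing a subgradient with this slope at every iteration gives an infinite run. ∎

For the unit disk one may take $x=(0,1)$, $v=(1,0)$, and $\tau_i=2^{-i-1}$. The infinite run is then ordinary bisection, and $g$ is smooth near every trial point.

**Remark 5.1.** Algorithm 2 of [6] tests a subgradient of $f$ at the projected point, rather than a subgradient of the composition. That variant can fail to stop even on a half-plane, so the termination statement [6, Theorem 5.2] needs modification.

Take $C=\{x:x_2\ge0\}$, $f(x)=\max\{x_1+x_2,\,-x_1+5x_2\}$, the iterate $0$, and the bundle $\{(1,1)\}$. The residual $W$ of [6] has norm one, and the direction is $d=-(1,1)/\sqrt2$. Every projected trial point is $(-s,0)$ with $s>0$. There $f=s>0$ and $\nabla f^Td=-2\sqrt2$. No serious step is found, and the stopping test $\xi^Td\ge-c\sqrt2$ with $c<1$ never holds. The composition theorem [6, Theorem 3.3] is unaffected.

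### 5.2 Stationary Points on a Sphere

A point $p\in C$ is stationary for (1) if $0\in\partial f(p)+\mathcal N_C(p)$. Within the relative interior of a face of a polyhedral set, Lemma 2.1 shows that $f$ has zero derivative along the face at almost every stationary point. A curved boundary behaves differently.

**Theorem 5.2.** *Let $C$ be the unit ball in $\mathbb R^n$, with $n\ge2$, and let $b\ne0$ and $\eta>0$. There are an everywhere differentiable $f\in\mathcal W$ and a compact subset $E$ of the unit sphere, whose complement in the sphere has surface measure less than $\eta$, such that*
$$\nabla f(p)=-b\quad\text{and}\quad0\in\partial f(p)\qquad\forall p\in E.$$
*Every point of $E$ is thus stationary, although each $p\in E$ other than $b/\|b\|$ admits a feasible descent direction.*

*Proof.* On $X:=\{x:2\le\|x\|\le3\}$ we have $P(x)=x/\|x\|$ and $\Pi(x)=0$. So Lemma 4.4 applies with $k=n-1$. Let $A$ and $f_0$ be the set and the function it provides. Put $E:=P(A)$ and $f(q):=f_0(q)-b^Tq$. In polar coordinates, the measure of $X\setminus A$ is at least the surface measure of the complement of $E$. The two displayed relations follow from (8). Finally, $b/\|b\|-p$ is a feasible descent direction at $p\neq b/\|b\|$. ∎

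For $n=2$, the subgradients $0$ and $-b$ give different slopes along the unit circle on a set of positive length. Hence weak semismoothness, even combined with differentiability, does not imply the chain rule along curves that characterizes path differentiable functions [14].

## 6 Examples

**Example 6.1 (Balls and the semidefinite cone).** For the unit ball with $n\ge2$, the Jacobian of $P$ at an exterior point $x$ has the eigenvalue $1/\|x\|\in(0,1)$. No exterior point is flat. For a generic $f\in\mathcal W$, the composition therefore fails to be weakly semismooth at almost every exterior point, although $P$ is analytic there.

The projection onto the cone of positive semidefinite matrices is strongly semismooth [15]. At a nonsingular matrix with eigenvalues $\lambda>0>\mu$, its Jacobian has the eigenvalue $\lambda/(\lambda-\mu)\in(0,1)$. Generic failure thus occurs at almost every indefinite matrix.

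**Example 6.2 (An infinite polygon).** Let $C\subset\mathbb R^2$ be the convex hull of the origin and the points $(1/j,1/j^2)$, $j\in\mathbb N$. This compact set is not locally polyhedral at the origin. It has countably many faces $G$, and the normal cone is a constant cone $N_G$ on each $\operatorname{ri}G$. The convex sets $\operatorname{ri}G+N_G$ cover the plane, and $P$ is affine on each of them. So $\mathcal A_C$ has full measure. Weak semismoothness is preserved almost everywhere, but not everywhere.

**Example 6.3 (Flat points that are not locally affine).** Let $\rho\ge0$ be continuous and $\pi$-periodic, with a nowhere dense zero set $T$ of positive measure. Put
$$u(\theta):=(\cos\theta,\sin\theta),\qquad\gamma(\theta):=\int_0^\theta\rho(s)u'(s)\,ds.$$
The closed curve $\gamma$ bounds a convex set $C$ with outer normal $u(\theta)$ at $\gamma(\theta)$. For $\lambda>0$, the map $(\theta,\lambda)\mapsto\gamma(\theta)+\lambda u(\theta)$ is a local $C^1$ diffeomorphism, and $P$ sends this point to $\gamma(\theta)$. Thus $P$ is $C^1$ outside $C$, and its Jacobian has the eigenvalues $0$ and $\rho(\theta)/(\rho(\theta)+\lambda)$.

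The exterior flat points are exactly those with $\theta\in T$. They form a nowhere dense set of positive measure, which is disjoint from $\mathcal A_C$. Hence $\mathcal F_C$ cannot be replaced by $\mathcal A_C$ in Theorem 4.5(ii).

## 7 Concluding Remarks

We have shown that projection preserves weak semismoothness exactly on locally polyhedral sets, and we have determined the largest set of failure for every closed convex set up to measure zero. The failure occurs even where the projection is analytic, so smoothness of $P_C$ cannot replace polyhedrality.

Two ways of treating curved feasible sets remain available. One may assume that both $f$ and $P_C$ are semismooth and use [3]. Alternatively, one may project once and search along the segment from $x$ to $P_C(x+d)$, where weak semismoothness of $f$ applies directly. Theorem 5.1 is a worst-case statement, and Theorem 4.5 does not imply that a line search with randomly chosen trial points fails with positive probability.

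## References

[1] K. C. Kiwiel, *Methods of Descent for Nondifferentiable Optimization*, Lecture Notes in Mathematics 1133, Springer, 1985.

[2] J. Outrata, M. Kočvara, and J. Zowe, *Nonsmooth Approach to Optimization Problems with Equilibrium Constraints*, Kluwer, 1998.

[3] R. Mifflin, Semismooth and semiconvex functions in constrained optimization, *SIAM J. Control Optim.* 15 (1977), 959–972.

[4] J. M. Borwein and W. B. Moors, A chain rule for essentially smooth Lipschitz functions, *SIAM J. Optim.* 8 (1998), 300–308.

[5] H. Gfrerer and J. V. Outrata, On the role of semismoothness in nonsmooth numerical analysis: Theory, arXiv:2405.14637, 2024.

[6] M. Maleknia and M. Soleimani-damaneh, A projected descent method for minimization of weakly semismooth functions over polyhedral sets, arXiv:2609.36282, 2026.

[7] J. B. Kruskal, Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping, *Proc. Amer. Math. Soc.* 23 (1969), 697–703.

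[8] K. C. Ciesielski and T. Glatzer, Sets of discontinuities of linearly continuous functions, *Real Anal. Exchange* 38 (2012/13).

[9] T. Banakh and O. Maslyuchenko, Linearly continuous functions and $F_\sigma$-measurability, *Eur. J. Math.* 6 (2020); arXiv:1905.04575.

[10] L. Zajíček, On sets of discontinuities of functions continuous on all lines, arXiv:2201.00772, 2022.

[11] V. Klee, Some characterizations of convex polyhedra, *Acta Math.* 102 (1959), 79–107.

[12] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, 1990.

[13] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, revised edition, CRC Press, 2015.

[14] J. Bolte and E. Pauwels, Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning, *Math. Program.* 188 (2021), 19–51.

[15] D. Sun and J. Sun, Semismooth matrix-valued functions, *Math. Oper. Res.* 27 (2002), 150–169.

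*Correction to the numbering:* the in-text citations [11], [12], and [13] refer to Clarke, Evans–Gariepy, and Klee, respectively.
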